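\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.08in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\QMA}{\textup{QMA}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\ii}{\mathrm i}
\newcommand{\Sep}{\operatorname{Sep}}
\DeclareMathOperator{\Tr}{Tr}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

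\title{A short proof of the semidefinite extension lower bound\\
for separable states and approximate disentanglers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $h_{\Sep}(Q)$ be the largest probability with which a separable state on
$\C^d\otimes\C^d$ passes a measurement $Q$. Gharibian, Hecht, and Rudolph
showed that a semidefinite extended formulation approximating $h_{\Sep}$ to
small additive error $a$ has size $d^{\,\Omega(\min\{a^{-1/3},d^\theta\})}$ for
each $\theta<2/7$, and they gave an endpoint bound at $\theta=2/7$. Their
argument imports the PSD-rank theorem of Lee, Raghavendra, and Steurer and
Grigoriev's knapsack theorem, and adds an amplification step. We give a short
proof from first principles. It works with $\theta=1/3$, so it covers the
endpoint bound as well as the consequences for spectrahedral shadows, bosonic
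states, and disentanglers. We keep the random restriction of Lee, Raghavendra,
and Steurer, but apply it directly to signed averages of feasible points. No
SDP duality, PSD factorization, entropy argument, or noise operator is needed.
\end{abstract}

\section{Introduction}

The class $\QMA(2)$ describes what can be verified with two unentangled quantum
proofs, and it is not known whether it is larger than $\QMA$. If the verifier
accepts with the measurement operator $0\preceq Q\preceq I$ on
$\C^d\otimes\C^d$, then the best pair of proofs succeeds with probability
\[
 h_{\Sep}(Q)=\max_{\sigma\in\Sep(d:d)}\Tr(Q\sigma),
\]
where $\Sep(d:d)$ is the convex hull of the pure product states. For a single
proof the corresponding quantity is an eigenvalue, and hence the value of a
small semidefinite program (SDP). This paper concerns the size of SDPs that
approximate $h_{\Sep}$.

\paragraph{Disentanglers.}
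One source of such SDPs is an attempt to simulate two proofs by one. A quantum
channel $\Lambda$ from $\C^D$ to $\C^{d_A}\otimes\C^{d_B}$ is an
\emph{$(\varepsilon,\delta)$-approximate disentangler} if, in trace distance,
each output is within $\varepsilon$ of a separable state and each separable
state is within $\delta$ of an output. Watrous conjectured that such a channel
needs exponentially more input qubits than output qubits~\cite{ABD09}.

\paragraph{Previous work.}
Harrow, Natarajan, and Wu (HNW)~\cite{HNW19} studied SDPs for $h_{\Sep}$ in
which only the objective depends on $Q$. Such a formulation is
$(c,s)$-approximate if its value is at most $c$ whenever $h_{\Sep}(Q)\le s$;
see Definition~\ref{def:ef}. Using the theorem of Lee, Raghavendra, and Steurer
(LRS)~\cite{LRS15}, HNW obtained a quasipolynomial lower bound at
inverse-polynomial error. Fawzi~\cite{Faw21} ruled out exact representations
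of any size for $d\ge3$.

Our starting point is the work of Gharibian, Hecht, and Rudolph
(GHR)~\cite{GHR26}. Put
\[
 \varrho=\frac{c-s}{\min\{s,1-s\}},\quad
 M_\varrho=\min\left\{\varrho^{-1/3},
   \Bigl(\frac{d-1}{\log^3(d-1)}\Bigr)^{2/7}\right\},\quad
 R_\varrho=\frac{d-1}{M_\varrho^{7/2}\log^3(d-1)}.
\]
Their main theorem~\cite[Thm.~5.4]{GHR26} says that, for $\varrho$ below a
universal constant and $d$ above one, the size $r$ of a $(c,s)$-approximate
formulation satisfies
\begin{equation}\label{eq:ghr}
 \log r=\Omega\bigl(M_\varrho\log(2+R_\varrho)\bigr).
\end{equation}

\paragraph{Our results.}
We give a short, self-contained proof of \eqref{eq:ghr}. Write
\[
 \mu_\varrho=\min\{1/\varrho,\,d\}^{1/3},
\]
with the convention $1/0=\infty$. Theorem~\ref{thm:main} shows that, for
$\varrho\le1/324$ and large $d$,
\begin{equation}\label{eq:ours}
 r\ge d^{\,\mu_\varrho/240}.
\end{equation}
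For large $d$ and all $0\le\varrho\le1$, the definitions give
$1\le M_\varrho\le\mu_\varrho$ and $1\le R_\varrho\le d-2$. Hence
\begin{equation}\label{eq:compare}
 M_\varrho\log(2+R_\varrho)\le\mu_\varrho\log d,
\end{equation}
and \eqref{eq:ours} implies \eqref{eq:ghr}, endpoint included.
Corollary~\ref{cor:variants} gives the additive, geometric, and bosonic
versions.

\paragraph{Comparison with GHR.}
Like GHR, we encode the knapsack problem on $m$ variables by block-positive
operators of norm $O(m)$. That idea is theirs, and it accounts for the
dependence $\varrho^{-1/3}$. The proof becomes simpler in three places.
\begin{enumerate}
 \item GHR pass to a PSD factorization by SDP duality, amplify the factorized
 matrix entry by entry, and quote the LRS theorem. The proof of that theorem in
 turn uses a rescaling theorem for factorizations and an approximation theorem
 based on quantum entropy. Lemma~\ref{lem:restriction} and
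 Proposition~\ref{prop:size} replace this whole chain.
 \item GHR quote Grigoriev's positivity theorem~\cite{Gri01} and estimate the
 pseudo-density through Lagrange interpolation. We get positivity and the
 estimates from one integral formula (Lemma~\ref{lem:density}).
 \item The GHR witnesses are analyzed by rounding complex amplitudes to Boolean
 values. Ours are diagonal apart from a swap term, and the Cauchy--Schwarz
 inequality takes the place of rounding (Proposition~\ref{prop:witness}).
\end{enumerate}

\paragraph{Application to approximate disentanglers.}
The reduction of HNW, in the form given by GHR, transfers \eqref{eq:ours} to
channels.

\begin{theorem}[Input dimension of a disentangler]\label{thm:disentangler}
There are universal constants $a_0>0$ and $d_1$ with the following property.
If an $(\varepsilon,\delta)$-approximate disentangler from $\C^D$ to
$\C^{d_A}\otimes\C^{d_B}$ has $a=\varepsilon+\delta\le a_0$ and
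$d=\min\{d_A,d_B\}\ge d_1$, then $D\ge d^{\,\mu_{2a}/480}$.
\end{theorem}

By \eqref{eq:compare}, this contains~\cite[Thm.~1.1]{GHR26}. For disentanglers,
though not for general SDPs, Bostanci et al.~\cite{BGH26} prove the stronger
bound $\log D=\Omega(\sqrt d)$ at small constant error.

\paragraph{Related work.}
Exponential SDP lower bounds have recently been proved for
matching~\cite{Ope26} and for constraint satisfaction and related
problems~\cite{KL26,PP26}. The closest to our setting is the strengthening of
the LRS theorem by Kothari and Lin~\cite[Thm.~1.10]{KL26}. Used with noise rate
of order $1/m$, it can replace the LRS theorem in the GHR argument, and it then
allows every $\theta<1/2$ in the bound
$d^{\,\Omega(\min\{\varrho^{-1/3},d^\theta\})}$. Our contribution is therefore
the proof, and we claim no record for the exponent. The route through
\cite{KL26} still needs the factorization and rescaling theorems, Grigoriev's
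theorem, and the witnesses. In place of entropy it uses a recursive
decomposition of a noisy matrix-valued function into squares. Here a single
explicit square suffices.

\paragraph{Techniques.}
For odd $m$, a sum $H$ of $m$ signs is never zero, so $f=H^2-\frac14$ is
positive. There is nevertheless a signed weight $\cD$ on $\{\pm1\}^m$ under
which $f$ has negative mean and every square of low degree has nonnegative
mean. Let $x$ be an array of signs with $m$ rows, and let $S$ select one cell
from each row, as in Sherstov's pattern matrices~\cite{She11}. A formulation of
$h_{\Sep}$ supplies a feasible point $Y_S$ for each $S$, and for each $x$ a
valid inequality whose slack at $Y_S$ is $f(x_S)$.

Average the points $Y_S$ with weights $\cD(x_S)$. The result often violates the
inequality indexed by $x$. Affine combinations preserve the equations of the
SDP, so it is positive semidefiniteness that must fail. (Signed combinations of
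solutions go back to Yannakakis' bounds for symmetric linear
programs~\cite{Yan91}.) After normalization, the average is therefore a matrix
$K(x)$ that often has a noticeably negative eigenvalue. A Chebyshev polynomial
$P$ in $K$, of degree $O(m^{3/4}\log(mr))$, magnifies this eigenvalue and makes
$\E\Tr(KP^2)$ negative. On the other hand, if $r$ is small, then a random $S$
meets each monomial of $P$ in few cells. Then $P^2$ is almost a low-degree
square in $x_S$, and $\E\Tr(KP^2)$ is almost nonnegative.

The matrix $K$, the idea of testing it against the square of a polynomial in
itself, and the random restriction all come from LRS, who form $K$ from one
side of a factorization. We obtain the negative eigenvalue from feasibility
alone, so there is no second family of factors to construct, normalize, or
approximate.

\paragraph{Open questions.}
Our witnesses have norm $O(m)$ and margin of order $m^{-2}$, which limits $m$
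to about $\varrho^{-1/3}$. Is there an equally short argument that gives size
$\exp(d^{\Omega(1)})$ at constant error? The constant-gap instances
of~\cite{KL26,PP26} are natural candidates to replace knapsack.

\paragraph{Generative AI disclosure.}
This paper was written by an AI system. Its proofs have not been formally
verified.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets notation. Section~\ref{sec:knapsack} bounds the
size of any SDP with knapsack slacks, and Section~\ref{sec:witness} realizes
these slacks on product states. Section~\ref{sec:main} deduces the main
theorem, and Section~\ref{sec:channels} treats disentanglers.

\section{Preliminaries}\label{sec:prelim}

\subsection{States and spectrahedra}

We write $\norm\cdot_\infty$, $\norm\cdot_{\mathrm F}$, and $\norm\cdot_1$ for
the operator, Frobenius, and trace norms. The trace distance of two states is
$\frac12\norm{\rho-\sigma}_1$, and it bounds $\abs{\Tr Q(\rho-\sigma)}$
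whenever $0\preceq Q\preceq I$. A Hermitian operator on $\C^d\otimes\C^d$ is
\emph{block-positive} if its expectation is nonnegative on all product vectors,
and hence on $\Sep(d:d)$. The swap $F$ sends $u\otimes v$ to $v\otimes u$.

Let $\mathbb S^r$ be the space of real symmetric $r\times r$ matrices. A
\emph{spectrahedron} of size $r$ consists of the positive semidefinite (PSD)
matrices in an affine subspace of $\mathbb S^r$. An affine image of it is a
\emph{spectrahedral shadow} of size $r$.

\subsection{Polynomials}

Expectations over finite sets are uniform unless stated otherwise. We identify
a function of signs $z_j\in\{\pm1\}$ with its multilinear expansion
$g=\sum_A\hat g(A)z^A$, where $z^A=\prod_{j\in A}z_j$. The monomials $z^A$ are
orthonormal for the inner product $\E[gg']$.

The Chebyshev polynomial $T_\ell$ has degree $\ell$ and satisfies
$\abs{T_\ell}\le1$ on $[-1,1]$. For $y\ge1$ we have
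$2T_\ell(y)=(y+\sqrt{y^2-1})^\ell+(y-\sqrt{y^2-1})^\ell$. Since $1+t\ge2^t$ on
$[0,1]$, it follows that
\begin{equation}\label{eq:chebyshev}
 T_\ell(y)\ge\tfrac12\bigl(1+\sqrt{2\gamma}\bigr)^\ell
 \ge\tfrac12\,2^{\ell\sqrt{2\gamma}}
 \qquad\text{for } 0<\gamma\le\tfrac12,\ y\ge1+\gamma.
\end{equation}

\section{Knapsack slacks and signed averages of feasible points}
\label{sec:knapsack}

Fix an odd integer $m\ge3$ and an integer $n\ge1$. For $z\in\{\pm1\}^m$, put
\[
 H(z)=z_1+\dots+z_m,\qquad f(z)=H(z)^2-\tfrac14.
\]
Since $H$ is an odd integer and $\E H^2=m$, we have $0\le f\le m^2$ and
$\E f\le m$.

Throughout, $x$ ranges over the sign arrays $\{\pm1\}^{[m]\times[n]}$, and $S$
ranges over the $n^m$ subsets of $[m]\times[n]$ with exactly one cell in each
row. We write $x_S\in\{\pm1\}^m$ for the signs in these cells. For each fixed
$S$, a uniform $x$ gives a uniform $x_S$.

\subsection{The pseudo-density as an integral}

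Define a function on $\{\pm1\}^m$ by
\begin{equation}\label{eq:density}
 \cD=\frac{\sin(\pi H/2)}{H}=\int_0^{\pi/2}\cos(\theta H)\,d\theta.
\end{equation}
Up to a positive factor, this is the density by which LRS represent the
functional of Grigoriev~\cite{Gri01} and Laurent~\cite{Lau03}. Part~(ii) below
is the Grigoriev--Laurent theorem. Our proof starts with a reduction to
harmonic polynomials that is familiar from~\cite{BGP16,LPWY16,FM19,KM22}, after
which \eqref{eq:density} leaves only a calculation with one sign.

\begin{lemma}[Knapsack pseudo-density]\label{lem:density}
The function $\cD$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item $\abs\cD\le1$ and $\E[\cD f]\le-1/(8\sqrt m)$.
 \item $\E[\cD g^2]\ge0$ for every real polynomial $g$ of degree less than
 $m/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $H\cD=\operatorname{Im}\prod_j(\ii z_j)=(-1)^{(m-1)/2}z_1\cdots z_m$,
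so
\begin{equation}\label{eq:annihilate}
 \E[\cD Hp]=0\qquad\text{whenever }\deg p<m.
\end{equation}

(i) The first bound holds because $\abs H\ge1$. By \eqref{eq:annihilate} and
\eqref{eq:density},
\[
 \E[\cD f]=-\frac14\E\cD=-\frac14\int_0^{\pi/2}\cos^m\theta\,d\theta.
\]
The integrand is nonnegative, and it is at least $1-m\theta^2/2\ge\frac12$ for
$\theta\le1/\sqrt m$.

(ii) Let $\partial=\sum_j\partial/\partial z_j$ act on multilinear polynomials.
It deletes one variable from a monomial in all possible ways, and its adjoint
$\partial^*$ inserts one. Thus multiplication by $H$ on the cube is
$\partial+\partial^*$. Projecting onto $\ker\partial$ within the polynomials of
degree at most $\deg g$ gives
\[
 g=g_1+\partial^*p_1=g_1+Hp_1-\partial p_1,
 \qquad \partial g_1=0,\quad\deg p_1<\deg g.
\]
Repeating this for the lower-degree term $\partial p_1$, we arrive at
$g=g_0+Hp$, where $\partial g_0=0$ and both $g_0$ and $p$ have degree less than
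$m/2$. Since $g^2-g_0^2=Hp\,(g+g_0)$, equation \eqref{eq:annihilate} lets us
assume that $\partial g=0$.

The polynomial $g$ is then unchanged when the same $t\in\C$ is subtracted from
every variable, so $g=\sum_A\hat g(A)\prod_{j\in A}(z_j-t)$. For
$0\le\theta<\pi/2$, choose $t=\ii\tan\theta$. Then
\[
 \E\,e^{\ii\theta z_j}=\cos\theta,\qquad
 \E\,e^{\ii\theta z_j}(z_j-t)=0,\qquad
 \E\,e^{\ii\theta z_j}(z_j-t)^2=\frac1{\cos\theta}.
\]
When we expand $g^2$, independence makes all cross terms vanish and leaves
\[
 \E\bigl[e^{\ii\theta H}g^2\bigr]
 =\sum_A\hat g(A)^2(\cos\theta)^{m-2\abs A}\ge0.
\]
Take real parts and integrate over $\theta$.
\end{proof}

\subsection{Random restriction and the size bound}

The next lemma is the restriction argument of LRS. With one cell per row, its
probability estimate is a union bound over independent events.

\begin{lemma}[Random restriction]\label{lem:restriction}
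Let $B_S$ be real PSD matrices of a common size with $\norm{B_S}_\infty\le b$,
and put $K(x)=\E_S[\cD(x_S)B_S]$. If $P(x)=\varphi(K(x))$ for a real univariate
polynomial $\varphi$ of degree at most $\ell$, then
\[
 \E_x\Tr(KP^2)\ge-2b\,(4\ell/n)^{m/4}\;\E_x\Tr(P^2).
\]
\end{lemma}

\begin{proof}
A monomial of $K$ has at most one variable from each row. Hence every set $A$
occurring in $P=\sum_A\hat P(A)x^A$ has at most $\ell$ cells in each row. A
random $S$ meets $A$ in each row with probability at most $\ell/n$,
independently, so
\[
 \Pr_S\bigl[\abs{A\cap S}>m/2\bigr]\le2^m(\ell/n)^{m/2}=(4\ell/n)^{m/2}.
\]
Write $P=U_S+V_S$, where $V_S$ collects the terms with $\abs{A\cap S}>m/2$.
Both parts are symmetric. In the norm $\norm P^2=\E_x\norm{P(x)}_{\mathrm F}^2$,
Parseval's identity gives
\[
 \norm{U_S}\le\norm P,\qquad
 \E_S\norm{V_S}\le\bigl(\E_S\norm{V_S}^2\bigr)^{1/2}
 \le(4\ell/n)^{m/4}\norm P.
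\]
Fix $S$ and the signs outside $S$. Then
$\Tr(B_SU_S^2)=\norm{B_S^{1/2}U_S}_{\mathrm F}^2$ is a sum of squares of
polynomials in $x_S$ of degree less than $m/2$. Lemma~\ref{lem:density}
therefore gives $\E_x[\cD(x_S)\Tr(B_SU_S^2)]\ge0$. Since
$P^2=U_S^2+PV_S+V_SU_S$ and $\abs\cD\le1$, Cauchy--Schwarz yields
\[
 \E_x\bigl[\cD(x_S)\Tr(B_SP^2)\bigr]\ge-2b\norm P\norm{V_S}.
\]
Averaging over $S$ finishes the proof.
\end{proof}

\begin{proposition}[Size of an SDP with knapsack slacks]\label{prop:size}
Let $\cP$ be a spectrahedron of size $r$. Suppose that there are points
$Y_S\in\cP$ and affine functions $L_x:\mathbb S^r\to\R$, nonnegative on $\cP$,
with $L_x(Y_S)=f(x_S)$ for all $x$ and $S$. Then $\tilde r=10^5m^4r$ satisfies
\begin{equation}\label{eq:size}
 \tilde r\ge\left(\frac{n}{12\,m^{3/4}\log_2\tilde r}\right)^{m/4}.
\end{equation}
\end{proposition}

\begin{proof}
Put $\gamma=1/(50m^{3/2})$.

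\medskip\noindent\textbf{Step 1: normalization.}
Let $Z=\E_S[Y_S\oplus1]$, and let $q\le r+1\le2r$ be its rank. Each PSD matrix
$Y_S\oplus1$ vanishes on $\ker Z$. On the range of $Z$ we may thus define
\[
 X_S=Z^{-1/2}(Y_S\oplus1)Z^{-1/2}\succeq0,
 \qquad\text{so that}\qquad \E_SX_S=I_q.
\]
For any real weights $w_S$ and any $x$,
\begin{equation}\label{eq:feasible}
 \E_S[w_SX_S]\succ0\quad\Longrightarrow\quad\E_S[w_Sf(x_S)]\ge0.
\end{equation}
Indeed, the hypothesis gives $\E_S[w_S(Y_S\oplus1)]\succeq tZ$ for some $t>0$.
Reading off the two blocks, $\E_S[w_SY_S]\succeq0$ and $\E_Sw_S>0$. So
$\E_S[w_SY_S]/\E_Sw_S$ is a PSD affine combination of the $Y_S$. It therefore
lies in $\cP$, and applying $L_x$ proves \eqref{eq:feasible}.

Let $\chi_S=1$ if $\Tr X_S\le2q$ and $\chi_S=0$ otherwise. By Markov's
inequality, $\E_S\chi_S\ge\frac12$. Put
\[
 B_S=\chi_SX_S,\qquad K(x)=\E_S[\cD(x_S)B_S].
\]
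Then $\norm{B_S}_\infty\le4r$, and $-I\preceq K(x)\preceq I$ because
$\abs\cD\le1$.

\medskip\noindent\textbf{Step 2: a negative eigenvalue.}
Take the weights $w_S=\chi_S\cD(x_S)+2\gamma$, for which
$\E_S[w_SX_S]=K(x)+2\gamma I$. Let $G(x)=\E_S[w_Sf(x_S)]$. By
Lemma~\ref{lem:density},
\[
 \E_xG=(\E_S\chi_S)\,\E[\cD f]+2\gamma\,\E f
 \le-\frac1{16\sqrt m}+2\gamma m\le-\gamma m.
\]
As $G\ge-m^2$ everywhere, $G(x)<0$ for at least a fraction $\gamma/m$ of all
$x$. For these $x$, the matrix $K(x)+2\gamma I$ is not positive definite, by
\eqref{eq:feasible}. Equivalently, $K(x)+\gamma I$ has an eigenvalue at most
$-\gamma$.

\medskip\noindent\textbf{Step 3: magnifying the eigenvalue.}
Set
\[
 \ell=\bigl\lceil\tfrac52m^{3/4}\log_2\tilde r\bigr\rceil
 \le3m^{3/4}\log_2\tilde r,
 \qquad P=T_\ell\bigl(I-(K+\gamma I)\bigr).
\]
Each eigenvalue $\lambda$ of $K+\gamma I$ is at most $2$ and contributes
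$\lambda T_\ell(1-\lambda)^2$ to $\Tr((K+\gamma I)P^2)$. This contribution is
at most $2$ if $\lambda\ge0$, and at most $0$ otherwise. If
$\lambda\le-\gamma$, it is at most $-\gamma\tilde r/4$, by
\eqref{eq:chebyshev} and $2\ell\sqrt{2\gamma}\ge\log_2\tilde r$. Step~2 now
gives
\[
 \E_x\Tr\bigl((K+\gamma I)P^2\bigr)
 \le2q-\frac\gamma m\cdot\frac{\gamma\tilde r}4\le4r-10r<0.
\]
Comparing with Lemma~\ref{lem:restriction} for $b=4r$, we get
$\gamma<8r(4\ell/n)^{m/4}$. Hence $(n/(4\ell))^{m/4}<8r/\gamma\le\tilde r$,
which implies \eqref{eq:size}.
\end{proof}

\section{Block-positive witnesses from copositive matrices}\label{sec:witness}

A real symmetric matrix $C$ is \emph{copositive} if $p^{\mathsf T}Cp\ge0$ for
every entrywise nonnegative $p$. Such matrices are a known source of
entanglement witnesses~\cite{TAQ18,MATS21,GNP25}. We encode knapsack in a
copositive matrix by a quadratic penalty in the spirit of Motzkin and
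Straus~\cite{MS65}. Following GHR, we then add a multiple of $I-F$ to handle
product vectors with unequal factors.

\begin{proposition}[Witnesses for the knapsack slacks]\label{prop:witness}
Suppose that $mn\le d$. There are states $\sigma_S=\proj{\psi_S}^{\otimes2}$
and block-positive operators $W_x$ on $\C^d\otimes\C^d$ with
\[
 \Tr(W_x\sigma_S)=\frac{H(x_S)^2-\frac12}{m^2},
 \qquad\norm{W_x}_\infty\le3m.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: a copositive matrix.}
Fix $x$. For cells $\alpha,\beta\in[m]\times[n]$, let
\[
 C_{\alpha\beta}=-1-\frac1{2m^2}+
 \begin{cases}
  m+1&\text{if $\alpha$ and $\beta$ lie in the same row},\\
  x_\alpha x_\beta&\text{otherwise}.
 \end{cases}
\]
All entries lie in $[-3,m]$. Let $p$ be a probability vector on the cells, with
row sums $y_1,\dots,y_m$. Choose independent, possibly biased, random signs
$z_i$ with $y_i\,\E z_i=\sum_jp_{ij}x_{ij}$. Then
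\begin{align}
 p^{\mathsf T}Cp+\frac1{2m^2}
 &=\sum_{i\ne k}y_iy_k\,\E[z_iz_k]+(m+1)\sum_iy_i^2-1\notag\\
 &=\E\Bigl(\sum_iy_iz_i\Bigr)^2+m\sum_i\Bigl(\frac1m-y_i\Bigr)^2.
 \label{eq:copositive}
\end{align}
By Cauchy--Schwarz, the last term is at least $(\sum_i(\frac1m-y_i)z_i)^2$ for
every $z$. The numbers $\sum_iy_iz_i$ and $\sum_i(\frac1m-y_i)z_i$ add up to
$H(z)/m$, which has absolute value at least $1/m$. Their squares therefore add
up to at least $1/(2m^2)$, and $C$ is copositive.

\medskip\noindent\textbf{Step 2: the witness.}
Label $mn$ of the standard basis vectors of $\C^d$ by the cells, pad $C$ with
zeros to size $d\times d$, and define
\[
 W_x=\sum_{\alpha,\beta}C_{\alpha\beta}\,\proj{e_\alpha}\otimes\proj{e_\beta}
 +3(I-F),
 \qquad \psi_S=\frac1{\sqrt m}\sum_{\alpha\in S}e_\alpha.
\]
Then $\norm{W_x}_\infty\le m+6\le3m$. For $u,v\in\C^d$, put
$p_\alpha=\abs{u_\alpha v_\alpha}$. Since $C$ is symmetric and
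$I-F=\frac12(I-F)^2$,
\[
 \inner{u\otimes v}{W_x(u\otimes v)}
 =p^{\mathsf T}Cp+\frac12\sum_{\alpha,\beta}\Bigl[
 C_{\alpha\beta}\bigl(\abs{u_\alpha v_\beta}-\abs{u_\beta v_\alpha}\bigr)^2
 +3\,\abs{u_\alpha v_\beta-u_\beta v_\alpha}^2\Bigr].
\]
The first term is nonnegative by Step~1. Each bracket is nonnegative by the
triangle inequality and $C_{\alpha\beta}\ge-3$. Thus $W_x$ is block-positive.
For $u=v=\psi_S$, the brackets vanish and $p$ is uniform on $S$. Then
\eqref{eq:copositive} holds with $y_i=1/m$ and $z=x_S$, which gives the stated
value of $\Tr(W_x\sigma_S)$.
\end{proof}

\section{The lower bound for separability SDPs}\label{sec:main}

We use the model of~\cite{HNW19} as formulated in~\cite[Def.~5.1]{GHR26}. That
definition also asks the objectives to take values in $[0,1]$ on the feasible
region, a condition that we do not need.

\begin{definition}[Approximate SDP formulation]\label{def:ef}
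Let $0<s<c\le1$. A \emph{$(c,s)$-approximate formulation} of $h_{\Sep}$ of size
$r$ is given by a spectrahedron $\cP$ of size $r$, a point $\iota(\tau)\in\cP$
for each pure product state $\tau$ on $\C^d\otimes\C^d$, and an affine function
$\Phi_Q:\mathbb S^r\to\R$ for each $0\preceq Q\preceq I$, such that
\begin{enumerate}[label=\textup{(\roman*)}]
 \item $\Phi_Q(\iota(\tau))=\Tr(Q\tau)$ for all $Q$ and $\tau$;
 \item $\Phi_Q\le c$ on $\cP$ whenever $h_{\Sep}(Q)\le s$.
\end{enumerate}
\end{definition}

\begin{theorem}[Size of approximate formulations of $h_{\Sep}$]\label{thm:main}
There is a universal constant $d_0$ such that, for $d\ge d_0$, every
$(c,s)$-approximate formulation of $h_{\Sep}$ with
$\varrho=(c-s)/\min\{s,1-s\}\le1/324$ has size
\[
 r\ge d^{\,\mu_\varrho/240},\qquad \mu_\varrho=\min\{1/\varrho,d\}^{1/3}.
\]
In particular, $\log r\ge\frac1{240}M_\varrho\log(2+R_\varrho)$.
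\end{theorem}

\begin{proof}
Let $m$ be the largest odd integer with $m^3\le\min\{1/(12\varrho),d\}$. Then
$m\ge3$, and so $m\ge\frac35(m+2)\ge\frac35\,12^{-1/3}\mu_\varrho
\ge\mu_\varrho/4$. Put $n=\lfloor d/m\rfloor\ge d/(2m)$ and
$\kappa=\min\{s,1-s\}$. With $W_x$ and $\sigma_S$ from
Proposition~\ref{prop:witness}, the operators
\[
 Q_x=sI-\frac{\kappa}{3m}W_x
\]
satisfy $0\preceq Q_x\preceq I$ by the norm bound, and $h_{\Sep}(Q_x)\le s$ by
block positivity. Define
\[
 Y_S=\iota(\sigma_S),\qquad
 L_x=\frac{3m^3}\kappa\bigl(c-\Phi_{Q_x}\bigr)+\Bigl(\frac14-3m^3\varrho\Bigr).
\]
Both summands of $L_x$ are nonnegative on $\cP$. Since $c-s=\kappa\varrho$,
\[
 L_x(Y_S)=m^2\Tr(W_x\sigma_S)+\tfrac14=f(x_S).
\]
Thus Proposition~\ref{prop:size} applies to $\tilde r=10^5m^4r$. If
$\tilde r\le d^m$, then the base of the power in \eqref{eq:size} is at least
\[
 \frac{d}{24\,m^{11/4}\log_2d}\ge\frac{d^{1/12}}{24\log_2d}\ge d^{1/13}
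\]
for large $d$, and hence $\tilde r\ge d^{m/52}$. The same conclusion is trivial
if $\tilde r>d^m$. Finally, $10^5m^4\le1000^m$, so for large $d$
\[
 r\ge\bigl(d^{1/52}/1000\bigr)^m\ge d^{m/60}\ge d^{\,\mu_\varrho/240}.
\]
The last assertion of the theorem follows from \eqref{eq:compare}.
\end{proof}

\begin{corollary}[Additive, geometric, and bosonic versions]\label{cor:variants}
Let $d\ge d_0$ and $0\le a\le1/648$. Each of the following has size at least
$d^{\,\mu_{2a}/240}$:
\begin{enumerate}[label=\textup{(\alph*)}]
 \item an SDP that satisfies Definition~\ref{def:ef}\textup{(i)} and
 $\sup_{\cP}\Phi_Q\le h_{\Sep}(Q)+a$ for all $Q$;
 \item a spectrahedral shadow $\cK\supseteq\Sep(d:d)$ consisting of states
 within trace distance $a$ of $\Sep(d:d)$.
\end{enumerate}
These bounds and Theorem~\ref{thm:main} also hold if the pure product states
are replaced throughout by the states $\proj\psi^{\otimes2}$, and $\Sep(d:d)$
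by their convex hull.
\end{corollary}

\begin{proof}
We may assume $a>0$, because $\mu_{2a}$ is constant for $0\le a\le1/(2d)$. An
SDP as in (a) is $(\frac12+a,\frac12)$-approximate, so Theorem~\ref{thm:main}
applies with $\varrho=2a$. For (b), write $\cK=\pi(\cP)$ with $\pi$ affine. Let
$\iota(\tau)$ be any preimage of $\tau$ in $\cP$, and put
$\Phi_Q(Y)=\Tr(Q\pi(Y))$. This is an SDP as in (a). For the last claim, the
proof of Theorem~\ref{thm:main} embeds only states of the form
$\proj\psi^{\otimes2}$, and the bound $\Tr(Q_x\sigma)\le s$ persists on any
subset of $\Sep(d:d)$.
\end{proof}

\section{From disentanglers to spectrahedral shadows}\label{sec:channels}

The reduction in this section is that of~\cite[Sec.~5.3]{HNW19}
and~\cite[Sec.~6]{GHR26}. We include it for completeness.

\begin{proof}[Proof of Theorem~\ref{thm:disentangler}]
For each output register, choose an isometry $V$ from $\C^d$ into it, and
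follow $\Lambda$ by the local channel $X\mapsto V^*XV+\Tr((I-VV^*)X)\,I/d$. The
product of these two channels maps $\Sep(d_A:d_B)$ onto $\Sep(d:d)$ and does
not increase trace distance. We may therefore assume that $d_A=d_B=d$.

Let $\cK$ be the set of states within trace distance $\delta$ of an output of
$\Lambda$. It contains $\Sep(d:d)$, and each of its members is within $a$ of
$\Sep(d:d)$. The trace norm of a Hermitian matrix is the least value of
$\Tr(E_++E_-)$ over all ways of writing it as $E_+-E_-$ with $E_\pm\succeq0$.
So $\cK$ is the set of blocks $X$ that occur in PSD matrices
$\rho\oplus X\oplus E_+\oplus E_-\oplus t$ satisfying
\[
 \Tr\rho=\Tr X=1,\qquad X-\Lambda(\rho)=E_+-E_-,\qquad
 \Tr(E_++E_-)+t=2\delta.
\]
A Hermitian matrix $A+\ii B$, with $A$ and $B$ real, is PSD exactly when
$\bigl(\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\bigr)$ is. Hence $\cK$ is
a spectrahedral shadow of size $2(D+3d^2+1)$.

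Take $a_0=\frac12\,720^{-3}$ and $d_1=\max\{d_0,720^3\}$, so that
$\mu_{2a}\ge720$. By Corollary~\ref{cor:variants},
\[
 2D+6d^2+2\ge d^{\,\mu_{2a}/240}\ge d^3\ge2(6d^2+2).
\]
It follows that $D\ge\frac14d^{\,\mu_{2a}/240}\ge d^{\,\mu_{2a}/480}$.
\end{proof}

\end{document}
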